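\documentclass[onecolumn,12pt,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\N{\mathcal{N}}
\def\SNR{\mathrm{SNR}}
\def\EE{\mathbf{E}}
\def\CN{\mathcal{CN}}
\newcommand{\ol}[1]{\overline{#1}}

\begin{document}

\title{Achieving the Capacity of the $N$-Relay Diamond Network Within $O(\log\log(N\,\SNR))$ Bits When the Second Hop Fades With a Bounded Rician Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gaussian diamond network, a source reaches a destination through $N$ parallel relays. For arbitrary channel gains, the capacity is known only to within order $\log N$ bits. The array gains that the relays can provide are of the same order, so such approximations do not tell which of these gains can be realized.

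We obtain an approximation whose gap is exponentially smaller in $N$ when the relay-destination links undergo fast Rician fading, observed only by the destination. The fixed first-hop gains and the means and variances of the second-hop gains are arbitrary. If the Rician factors are at most $\kappa$ and $\SNR$ bounds the link SNRs, an explicit minimum over at most $N+1$ thresholds is within $O(\log\log(N\,\SNR))+\log(1+\kappa)$ of the capacity. In this formula the receive array gain of the relays is added to their beamforming SNR, whereas the cutset bound multiplies the two. The formula is approached by letting each relay decode some layers of a superposition code, beamform them, and amplify what is left. The converse holds for all codes and, for fixed $\kappa$, can lie $\log N-O(\log\log N)$ below the cutset bound. For this formula, neither term of the gap can be reduced in order. In particular, when the gains are exactly fixed the formula remains achievable up to the first term, but integer-valued relaying can exceed it by $\log N-O(1)$.
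\end{abstract}

\section{Introduction}

The capacity of a Gaussian relay network with $N$ relays is within $O(N)$ bits of its cutset bound \cite{adt,nnc}. For general topologies this order cannot be improved, either by the cutset bound \cite{courtade,wuozgur} or by any other computable estimate \cite{wydaeghe}. Sharper approximations must therefore use the structure of the network.

The basic test case is the diamond network of Schein and Gallager \cite{schein}, in which the source broadcasts to $N$ relays and the relays share a multiple access channel to the destination. Chern and \"Ozg\"ur \cite{chern} proved that partial decode-and-forward comes within $2\log N$ bits of the cutset bound for all channel gains, and that coarsely quantized noisy network coding does almost as well. Li and Kim \cite{likim} halved this gap. However, $\log N$ is also the most that can be gained by combining the observations of $N$ relays, and the most that can be gained by making their transmissions coherent. An approximation within $\log N$ thus leaves open the main question about a large array of relays: how much of these two gains can be realized, and by which strategy?

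In this paper, we answer this question when each relay-destination gain has a fixed part, known to all nodes, and a fast-varying scattered part, known only to the destination. The scattered part may be a small fraction of the total. Let $\kappa$ be the largest ratio of fixed to scattered power. We show that the capacity is within $O(\log\log(N\,\SNR))+\log(1+\kappa)$ of
\begin{equation}\label{eq:formula}
C^*=\min_{\alpha\ge1}\ \log\Big(\alpha\big(1+B(\alpha)\big)+A(\alpha)\Big).
\end{equation}
The threshold $\alpha$ divides the relays into weak and strong ones according to their first-hop SNRs $a_i$. The term $B(\alpha)$ is the SNR at which the strong relays can beamform, and $A(\alpha)\le\sum_{a_i\le\alpha}a_i$ is the SNR that the weak relays can deliver by analog combining. The usual bound on the corresponding cut is
\[
\log\Big(\big(1+\textstyle\sum_{a_i\le\alpha}a_i\big)\big(1+B(\alpha)\big)\Big).
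\]
This bound credits the network with both gains at once. According to \eqref{eq:formula}, only the better of the two is available across each cut. The gap is $O(\log\log N)$ for fixed $\kappa$ and SNRs polynomial in $N$, and it is $o(\log N)$ whenever $\kappa$ and $\log\SNR$ are $N^{o(1)}$.

The strategy that approaches \eqref{eq:formula} uses only Gaussian codebooks. Our main contribution is the converse. It rests on the following mechanism: to pass on their combined observation, the weak relays must also pass on noise, and scattering spreads this noise over all lower signal levels at the destination. To make this precise for arbitrary codes, we associate with every code a noise floor, which may depend on the time, the message and the relay noises. We then show that a genie can describe the weak relays' signals down to this floor while revealing little more about the source than a single receiver of SNR $\alpha$ would.

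The result has three limitations. First, the gap depends on the SNR, although only doubly logarithmically. Second, its constants are large, so the improvement over $\log N$ is asymptotic. Third, we do not determine the capacity of every network with exactly fixed gains, which is the model of \cite{chern}. For that model we show that $C^*$ is approximately achievable, that it can be exceeded by about $\log N$, and that all but $2\log(1/\epsilon)+O(\log\log(N\,\SNR))$ of any excess disappears under a fast random perturbation of the gains of relative size $\epsilon$.

Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. Sections~\ref{sec:ach} and~\ref{sec:conv} prove the lower and upper bounds. Section~\ref{sec:ex} examines their tightness, and the appendix proves three lemmas used in the converse.

\subsection{Related Work on the Diamond Network}

An $O(\log N)$ gap for quantize-map-and-forward was obtained independently of \cite{chern} in \cite{sengupta}. For equal fixed gains, Niesen and Diggavi \cite{niesen} showed that amplify-and-forward is within a constant of capacity. For unequal gains they obtained a multiplicative approximation of order $\log^4N$. Fast fading observed only by the destination is the model used for layered networks in \cite{kolte}. The role of relay channel knowledge in obtaining array gain was studied for particular protocols in \cite{bolcskei}. Upper bounds below the cutset bound are known for two relays with digital links \cite{wops,gunduz}. We know of no earlier $o(\log N)$ approximation that allows arbitrary gains and coherent combining on the second hop.

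Our strategy combines known elements. Beamforming nested parts of the message comes from \cite{likim}, and concentrating the loss of superposition coding in one place comes from \cite{chern}. Hybrids of decoding and amplifying appear in \cite{rezaei,parvaresh}.

The converse borrows two tools. Reverse hypercontractivity was applied to the single-relay channel by Liu and \"Ozg\"ur \cite{liuozgur}, building on \cite{lvv}. Lemma~\ref{lem:rh} extends their argument to many relays whose test channels depend on all the observations. Lemma~\ref{lem:floor} uses the mutual information bounds of Haussler and Opper \cite{haussler}, in the spirit of Kaufman's energy method for random projections \cite{kaufman}. That uncertainty about the gains can remove the benefit of signal alignment is known for broadcast channels from the work of Davoodi and Jafar \cite{davoodi}.

\section{Model}\label{sec:model}

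Let $\N=\{1,\dots,N\}$ be the set of relays. At time $t$ the source sends $X_s[t]$ and relay $i$ sends $X_i[t]$. Relay $i$ and the destination receive
\begin{align*}
Y_i[t]&=\sqrt{a_i}\,X_s[t]+Z_i[t],\\
Y_d[t]&=\sum_{i\in\N}g_i[t]X_i[t]+Z[t],\qquad g_i[t]=\sqrt{m_i}+\sqrt{v_i}\,\tilde g_i[t].
\end{align*}
The variables $Z_i[t]$, $Z[t]$ and $\tilde g_i[t]$ are i.i.d.\ $\CN(0,1)$ and independent of the message. The parameters $a_i>0$ and $m_i,v_i\ge0$, with $b_i=m_i+v_i>0$, are known to all nodes. Taking the fixed gains to be real loses no generality, since a relay can undo known phases. The fading sequence $\mathbf g=(g_i[t])$ is observed only by the destination. Let
\[
\kappa=\max_i\, m_i/v_i\in[0,\infty]
\]
be the largest Rician factor. The case $m_i\equiv0$ is Rayleigh fading, and $v_i\equiv0$ is the network of \cite{chern}.

A code of blocklength $T$ and rate $R$ maps a uniform message $W\in\{1,\dots,\lceil e^{TR}\rceil\}$ to a vector $X_s\in\mathbb C^T$. Relay $i$ applies an arbitrary measurable map $X_i=f_i(Y_i)$ from $\mathbb C^T$ to $\mathbb C^T$. The destination estimates $W$ from $Y=(\mathbf g,Y_d)$. The power constraints are $\EE\|X_s\|^2\le T$ and $\EE\|X_i\|^2\le T$. The capacity $C$ is the supremum of the rates at which the error probability can be made to vanish as $T\to\infty$. We write $\ol C$ for the cutset bound \cite{book}, with the fading counted as part of the destination's output.

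From here on, logarithms are natural and rates are in nats. We set
\[
\SNR=\max_i\max\{1,a_i,m_i,v_i\},\qquad L=\lceil\log(N\,\SNR)\rceil+10 .
\]
Constants implied by $O(\cdot)$ are absolute unless $\kappa$ is said to be fixed.

\section{Main Result}\label{sec:main}

For $\alpha\ge1$, define
\begin{align}
B(\alpha)&=\Big(\sum_{a_i>\alpha}\sqrt{m_i}\Big)^2+\sum_{a_i>\alpha}v_i,\nonumber\\
A(\alpha)&=\max\Big\{\Big(\sum_{a_i\le\alpha}\sqrt{a_im_ip_i}\Big)^2:\ p\in[0,1]^N,\ \sum_i b_ip_i\le1\Big\}.\label{eq:A}
\end{align}
Here $p_i$ is the power that relay $i$ spends on amplifying, and the last constraint keeps the amplified noise at the level of the destination's own noise. Let $\ol A(\alpha)$ be defined as in \eqref{eq:A}, with the weaker constraint $\sum_iv_ip_i\le1$. Let $C^*$ be given by \eqref{eq:formula}. The minimum there is attained at $\alpha=1$ or at some $\alpha=a_i$, because $A$ and $B$ are constant between these points.

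\begin{theorem}\label{thm:ach}
In every diamond network, including those with fixed gains, partial decode-and-amplify achieves all rates below $C^*-G_1$, where
\[
G_1=2\log L+8 .
\]
\end{theorem}

\begin{theorem}\label{thm:conv}
For every diamond network and every $\alpha\ge1$,
\begin{equation}\label{eq:conv}
C\le\log\Big(\alpha\big(1+B(\alpha)\big)+\ol A(\alpha)\Big)+7\log L+11 .
\end{equation}
Consequently, if $\kappa<\infty$, then $C^*-G_1\le C\le C^*+G_2$, where
\[
G_2=7\log L+11+\log(1+\kappa).
\]
\end{theorem}

\begin{remark}\label{rem:perturb}
Take any network with fixed gains, and let $C_0^*$ be its value of \eqref{eq:formula}. Multiply its second-hop gains by $1+\epsilon\tilde g_i[t]$, where $0<\epsilon\le1$, and call the new capacity $C_\epsilon$. This gives $\kappa=\epsilon^{-2}$, leaves $L$ unchanged, and changes $A$ and $B$ by factors of at most $2$. Hence
\[
C_0^*-O(\log L)\ \le\ C_\epsilon\ \le\ C_0^*+2\log(1/\epsilon)+O(\log L).
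\]
At SNRs polynomial in $N$, an excess of order $\log N$ over $C_0^*$ therefore requires $\epsilon$ to be polynomially small in $N$.
\end{remark}

The next theorem shows that the cutset bound cannot replace $C^*$, and that both terms of $G_2$ have the right order.

\begin{theorem}\label{thm:ex}
In (i) and (ii), let $n\ge3$, and consider $n$ relays with $(a_i,b_i)=(1,n)$ and one relay with $(a_i,b_i)=(n^2,n)$, all with Rician factor $\kappa$.
\begin{enumerate}
\item[(i)] If $\kappa<\infty$, then $\ol C-C\ge\log n-\log(1+\kappa)-O(\log\log n)$.
\item[(ii)] If $n^2\le\kappa\le\infty$, then $C-C^*\ge\log n-O(1)$. For $\kappa=n^2$ this is $\frac12\log\kappa-O(1)$.
\item[(iii)] For $N$ relays with $a_i=1$, $m_i=0$ and $v_i=\SNR$, we have $C-C^*\ge\log\min\{N,L\}-O(1)$.
\end{enumerate}
\end{theorem}

The three theorems are proved in the next three sections.

\section{Partial Decode and Amplify}\label{sec:ach}

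We will use the fact that a variable $K\sim\CN(\mu,\sigma^2)$ satisfies
\begin{equation}\label{eq:elog}
\EE\log|K|^2\ge\log\EE|K|^2-1.3 .
\end{equation}
To see this, average first over the phase of $K-\mu$, which gives $\log\max\{|\mu|^2,|K-\mu|^2\}$. Then use $\EE\log|K-\mu|^2\ge\log\sigma^2-0.58$ and $\max\{|\mu|^2,\sigma^2\}\ge\frac12\EE|K|^2$.

Fix $0<R<C^*-G_1$ and put $r=1-2/L$. Split the message into layers $j=0,\dots,L-1$ with rates $R_j=\min\{r,(R-jr)^+\}$ for $j\le L-2$ and $R_{L-1}=(R-(L-1)r)^+$. Then
\begin{equation}\label{eq:tails}
\sum_{j\ge k}R_j=(R-kr)^+,\qquad 0\le k\le L-1 .
\end{equation}
Choose powers $P_j$ with $\sum_{j\ge k}P_j=e^{-k}$ for these $k$, so that $P_j\ge e^{-j}/2$. The message of layer $j$ selects two codewords from independent i.i.d.\ Gaussian codebooks: $x_j$ of power $P_j$ and $u_j$ of power $1$. The source sends $\sum_jx_j$.

Let $\alpha_j=Le^j$ and $k_i=\min\{j\ge0:a_i\le\alpha_j\}$, and note that $k_i\le L-1$. Relay $i$ decodes the layers $j<k_i$ by successive cancellation. This is possible because $y=a_ie^{-j}$ exceeds $L$ for these layers, so that
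\[
\log\frac{1+y}{1+y/e}=1-\log\Big(1+\frac{e-1}{1+y}\Big)>r\ge R_j .
\]
The relay is left with $\tilde Y_i=\sqrt{a_i}\sum_{j\ge k_i}x_j+Z_i$, whose power is $1+a_ie^{-k_i}\le2L$.

Let $p^{(j)}$ attain the maximum defining $A(\alpha_j)$. Relay $i$ transmits
\[
X_i=\beta_i\tilde Y_i+\frac1{\sqrt{2L}}\sum_{j<k_i}u_j,\qquad\text{where}\quad \beta_i^2=\frac1{4L^2}\sum_{j=0}^{L-1}p_i^{(j)} .
\]
Its power is at most $\frac12+\frac{L-1}{2L}<1$. As usual, the source reduces its power by an arbitrarily small amount, and a node stays silent in the unlikely event that its block has energy above $T$.

The relays err with vanishing probability, so we may analyze the destination as if they had been given their layers. It then sees a memoryless multiple access channel whose users are the layers:
\[
Y_d=\sum_j\big(K_jx_j+K_j'u_j\big)+\tilde Z,\qquad
K_j=\sum_{a_i\le\alpha_j}g_i\beta_i\sqrt{a_i},\qquad
K_j'=\frac1{\sqrt{2L}}\sum_{a_i>\alpha_j}g_i .
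\]
Given the fading, $\tilde Z$ is Gaussian with variance $\tilde\sigma^2=1+\sum_i|g_i|^2\beta_i^2$. The definitions give
\begin{equation}\label{eq:moments}
\EE\tilde\sigma^2\le2,\qquad
P_j\EE|K_j|^2\ge\frac{e^{-j}}2\cdot\frac{A(\alpha_j)}{4L^2}=\frac{A(\alpha_j)}{8L\alpha_j},\qquad
\EE|K'_j|^2=\frac{B(\alpha_j)}{2L}.
\end{equation}
By the multiple access coding theorem \cite{book}, the destination can decode if
\[
\sum_{j\in\mathcal S}R_j<\EE\log\Big(1+\tilde\sigma^{-2}\sum_{j\in\mathcal S}\big(P_j|K_j|^2+|K_j'|^2\big)\Big)
\]
for every nonempty set $\mathcal S$ of layers with positive rates.

Let $k=\min\mathcal S$. By \eqref{eq:tails}, the left side is at most $R-kr\le R-k+2$. On the right, we may keep any one of the three terms $1$, $P_k|K_k|^2/\tilde\sigma^2$ and $|K'_k|^2/\tilde\sigma^2$. By \eqref{eq:elog}, \eqref{eq:moments} and Jensen's inequality for $\log\tilde\sigma^2$, the right side is at least
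\begin{align*}
\log\max\Big\{1,\frac{A(\alpha_k)}{\alpha_k},B(\alpha_k)\Big\}-\log(16L)-1.3
&\ge C^*-\log\alpha_k-\log(48L)-1.3\\
&\ge C^*-k-2\log L-6 .
\end{align*}
Since $R<C^*-2\log L-8$, all the conditions hold. This proves Theorem~\ref{thm:ach}.

\section{Upper Bound on the Capacity}\label{sec:conv}

Fix a code and a threshold $\alpha\ge1$. Let $\Omega=\{i:a_i\le\alpha\}$ be the set of weak relays, and write $B=B(\alpha)$ and $\ol A=\ol A(\alpha)$. A set used as a subscript denotes a tuple, as in $X_\N=(X_i)_{i\in\N}$. We will construct side information $\Gamma$ and bound the three terms in
\begin{equation}\label{eq:three}
I(X_s;Y)\le I(X_s;\Gamma)+I(X_s,X_\N;Y|\Gamma)-I(X_\N;Y|X_s,\Gamma).
\end{equation}
The last term measures the relay noise that reaches the destination. It may be large, and the proof depends on cancelling it against the second term. The auxiliary noise vectors $Z_0$, $Z_i'$, $Z_i''$ and $Z'''$ below have i.i.d.\ $\CN(0,1)$ entries, and are independent of each other and of all variables of the network.

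\subsection{The Noise Floor of a Code}

Let $\mathcal G=\{1,e,\dots,e^{L-1}\}$, and put $\lambda(\theta)=1/\theta-e^{-(L-1)}\ge0$ for $\theta\in\mathcal G$. Let $X'_\N$ be a conditionally independent copy of $X_\N$ given $X_s$. For a source codeword $x$, relay signals $u=(u_i)_{i\in\N}$ and a profile $\theta\in\mathcal G^T$, define
\[
\rho(x,u,\theta)=-\log\EE\Big[\exp\Big(-\sum_{i,t}v_i\lambda(\theta_t)\big|u_i[t]-X_i'[t]\big|^2\Big)\,\Big|\,X_s=x\Big]\ \ge0 .
\]
This is the cost of describing the relay signals at resolution $\theta$ to someone who knows the codeword. The \emph{noise floor} of the code is the random profile
\begin{equation}\label{eq:floor}
\Theta=\arg\min_{\theta\in\mathcal G^T}\Big\{\rho(X_s,X_\N,\theta)+L\sum_t\log\theta_t\Big\},
\end{equation}
with ties broken in a fixed order. Put $\bar\rho=\EE\,\rho(X_s,X_\N,\Theta)$ and $F=\EE\sum_t\log\Theta_t$. The constant profile $e^{L-1}$ has $\rho=0$, and $\Theta$ takes at most $L^T$ values. Hence
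\begin{equation}\label{eq:crude}
\bar\rho\le L(L-1)T,\qquad H(\Theta)\le T\log L .
\end{equation}
We describe each relay signal down to this floor by
\[
\xi_i[t]=\sqrt{v_i\lambda(\Theta_t)}\,X_i[t]+Z_i'[t].
\]

\begin{lemma}\label{lem:floor}
Let $Y^{(1)},\dots,Y^{(L)}$ be copies of $Y$ produced from the same $X_\N$ with independent fading and noise. Then
\begin{align}
\sum_{i\in\N}I(X_i;\xi_i|X_s,\Theta)&\le\bar\rho,\label{eq:floorA}\\
I\big(X_\N;Y^{(1)},\dots,Y^{(L)}\big|X_s\big)&\ge\bar\rho+LF-3LT.\label{eq:floorB}
\end{align}
\end{lemma}

All lemmas are proved in the appendix. Given $\Theta$, the channels from $X_i$ to $\xi_i$ are independent, so \eqref{eq:floorA} implies
\begin{equation}\label{eq:floorC}
I(X_\N;\xi_\Omega|X_s,\Theta)\le\bar\rho .
\end{equation}

We also need to know how accurate these descriptions are. In a complex Gaussian channel with unit noise, the mutual information is the integral of the minimum mean square error over SNRs from $0$ to $1$ \cite{gsv}. That error is nonincreasing in the SNR, so its value at SNR $1$ is at most the mutual information. Let $\mathcal S\subseteq\N$, and let $\Psi$ be side information that includes $\Theta$ and does not involve the noises $Z'_i$. Since $v_i/\theta\le v_i\lambda(\theta)+1/N$ and $\EE\|X_i\|^2\le T$, we obtain
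\begin{equation}\label{eq:mmse}
\sum_{i\in\mathcal S}\sum_t\EE\Big[\frac{v_i}{\Theta_t}\Big|X_i[t]-\EE\big[X_i[t]\,\big|\,\xi_{\mathcal S},\Psi\big]\Big|^2\Big]\le I(X_{\mathcal S};\xi_{\mathcal S}|\Psi)+\frac{|\mathcal S|}NT .
\end{equation}

\subsection{The Side Information}

The descriptions $\xi_i$ will account for the scattered part of the weak relays' signals. The coherent part needs a second set of descriptions, whose resolutions come from the following lemma.

\begin{lemma}\label{lem:dual}
There are $\gamma_i\ge0$, $i\in\Omega$, such that $\sum_{i\in\Omega}\gamma_i\le1$, $v_i+\gamma_i>0$, and
\[
\sum_{i\in\Omega}\frac{a_im_i}{v_i+\gamma_i}\le\ol A .
\]
\end{lemma}

For $i\in\Omega$, let $w_i=a_i/(\alpha(v_i+\gamma_i))$, so that $\sum_{i\in\Omega}m_iw_i\le\ol A/\alpha$. Define
\begin{align*}
\zeta_i[t]&=X_i[t]+\sqrt{w_i\Theta_t}\,Z_i''[t],&
S&=\sum_{i\in\Omega}\sqrt{m_i}\,\zeta_i+Z''',\\
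V&=\sqrt{\alpha L^2}\,X_s+Z_0,&
\Gamma&=(V,\Theta,\xi_\Omega,S).
\end{align*}
Only the sum $S$ of the second descriptions is included in $\Gamma$. The variable $V$ is the output of a virtual receiver that is stronger than every weak relay. The next lemma shows that, once $V$ is known, only a small fraction of the rate of each description is information about the source.

\begin{lemma}\label{lem:rh}
With $\eta_i=a_i/(\alpha L^2)$,
\[
I(X_s;\Theta,\xi_\Omega,\zeta_\Omega|V)\le3H(\Theta)+2\sum_{i\in\Omega}\eta_i\,I(X_i;\xi_i,\zeta_i|X_s,\Theta).
\]
\end{lemma}

We now evaluate this bound. Since $\eta_i\le L^{-2}$ for $i\in\Omega$, \eqref{eq:floorA} gives
\[
\sum_{i\in\Omega}\eta_iI(X_i;\xi_i|X_s,\Theta)\le\bar\rho/L^2 .
\]
Let $\tilde X_i=\EE[X_i|\xi_i,X_s,\Theta]$. Taking as reference law for $\zeta_i$ the Gaussian with mean $\tilde X_i$ and variances $w_i\Theta_t$, we get
\[
I(X_i;\zeta_i|\xi_i,X_s,\Theta)\le\sum_t\EE\frac{|X_i[t]-\tilde X_i[t]|^2}{w_i\Theta_t}.
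\]
Since $\eta_i/w_i=(v_i+\gamma_i)/L^2$, it follows that
\[
\sum_{i\in\Omega}\eta_iI(X_i;\zeta_i|\xi_i,X_s,\Theta)
\le\frac1{L^2}\sum_{i\in\Omega}\sum_t\EE\Big[\Big(\frac{v_i}{\Theta_t}+\gamma_i\Big)\big|X_i[t]-\tilde X_i[t]\big|^2\Big]
\le\frac{\bar\rho+2T}{L^2}.
\]
In the last step, the terms with $v_i$ are bounded by \eqref{eq:mmse} with $\mathcal S=\{i\}$ and $\Psi=(X_s,\Theta)$, followed by \eqref{eq:floorA}. The terms with $\gamma_i$ are bounded by the power constraint. By \eqref{eq:crude}, the sum in Lemma~\ref{lem:rh} is thus at most $(2\bar\rho+2T)/L^2\le2T$, and
\begin{equation}\label{eq:leak}
I(X_s;\Theta,\xi_\Omega,\zeta_\Omega|V)\le(3\log L+4)T .
\end{equation}
Since $S$ is a noisy function of $\zeta_\Omega$, the first term of \eqref{eq:three} satisfies
\begin{equation}\label{eq:term1}
I(X_s;\Gamma)\le T\log(1+\alpha L^2)+(3\log L+4)T .
\end{equation}

\subsection{The Remaining Information}

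For the second term of \eqref{eq:three}, let $\hat X_i=\EE[X_i|\xi_\Omega,V,\Theta]$ for $i\in\Omega$. We subtract from $Y_d$ a function of $(\mathbf g,\Gamma)$:
\begin{align*}
D[t]&=Y_d[t]-S[t]-\sum_{i\in\Omega}\sqrt{v_i}\,\tilde g_i[t]\hat X_i[t]\\
&=\sum_{i\notin\Omega}g_i[t]X_i[t]+\sum_{i\in\Omega}\sqrt{v_i}\,\tilde g_i[t]\big(X_i[t]-\hat X_i[t]\big)-\sum_{i\in\Omega}\sqrt{m_iw_i\Theta_t}\,Z_i''[t]-Z'''[t]+Z[t].
\end{align*}
The variables $\tilde g_i$, $Z''_i$, $Z'''$ and $Z$ have mean zero, and are independent of each other and of $(X_\N,\hat X_\Omega,\Theta)$. The cross terms in $\EE[|D[t]|^2/\Theta_t]$ therefore vanish. The first sum has total expected energy at most $TB$, by the power constraints and the triangle inequality. For the second sum we use \eqref{eq:mmse} with $\mathcal S=\Omega$ and $\Psi=(V,\Theta)$. By \eqref{eq:floorC} and \eqref{eq:leak},
\[
I(X_\Omega;\xi_\Omega|V,\Theta)\le I(X_s;\xi_\Omega|V,\Theta)+I(X_\N;\xi_\Omega|X_s,\Theta)\le(3\log L+4)T+\bar\rho .
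\]
Put $Q=1+B+\ol A/\alpha$. Using $\Theta_t\ge1$, \eqref{eq:crude} and $L\ge10$, we find
\[
\sum_t\EE\frac{|D[t]|^2}{\Theta_t}\le TB+\big((3\log L+5)T+\bar\rho\big)+T\ol A/\alpha+2T\le2L^2QT .
\]
Now bound $h(D|\Theta)$ by the cross entropy with independent $\CN(0,2L^2Q\Theta_t)$ variables. Since $\mathbf g$ is independent of $(X_s,X_\N,\Gamma)$,
\begin{align}
I(X_s,X_\N;Y|\Gamma)&=h(Y_d|\mathbf g,\Gamma)-T\log(\pi e)\nonumber\\
&\le h(D|\Theta)-T\log(\pi e)\ \le\ F+T\log(2L^2Q).\label{eq:term2}
\end{align}

It remains to show that the third term of \eqref{eq:three} cancels $F$. Given $\Theta$, the vector $S$ is a degraded version of $\sum_{i\in\Omega}\sqrt{m_i}X_i+Z'''$. Therefore
\[
I(X_\N;S|X_s,\Theta,\xi_\Omega)\le T\log(1+N^2\SNR)\le2LT .
\]
Given $X_s$, the vector $V$ is independent of $(X_\N,\Theta,\xi_\Omega,S)$. With \eqref{eq:crude} and \eqref{eq:floorC}, this gives
\[
I(X_\N;\Gamma|X_s)\le T\log L+\bar\rho+2LT\le\bar\rho+3LT .
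\]
Hence
\begin{align}
I(X_\N;Y|X_s,\Gamma)&\stackrel{(a)}\ge\frac1L\,I\big(X_\N;Y^{(1)},\dots,Y^{(L)}\big|X_s,\Gamma\big)\nonumber\\
&\stackrel{(b)}\ge\frac1L\Big(I\big(X_\N;Y^{(1)},\dots,Y^{(L)}\big|X_s\big)-I(X_\N;\Gamma|X_s)\Big)\nonumber\\
&\stackrel{(c)}\ge F-6T.\label{eq:term3}
\end{align}
Here (a) holds because the copies are i.i.d.\ given $(X_\N,X_s,\Gamma)$, (b) follows from the chain rule, and (c) uses \eqref{eq:floorB}.

Substituting \eqref{eq:term1}, \eqref{eq:term2} and \eqref{eq:term3} into \eqref{eq:three}, we obtain
\[
\frac1TI(X_s;Y)\le\log(1+\alpha L^2)+\log(2L^2Q)+3\log L+10\le\log(\alpha Q)+7\log L+11 .
\]
Fano's inequality now yields \eqref{eq:conv}. Finally, $b_i\le(1+\kappa)v_i$, so if $p$ is feasible for $\ol A(\alpha)$ then $p/(1+\kappa)$ is feasible for $A(\alpha)$. Thus $\ol A(\alpha)\le(1+\kappa)A(\alpha)$, and minimizing over $\alpha$ gives $C\le C^*+G_2$. This proves Theorem~\ref{thm:conv}.

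\subsection{Discussion}

The weight $L$ in \eqref{eq:floor} makes the floor that of a destination with $L$ antennas. The description cost $\bar\rho$ can then be of order $L^2T$, but it appears with the same coefficient in \eqref{eq:floorA} and \eqref{eq:floorB} and cancels exactly. The rest of the side information costs $O(LT)$, which is divided by $L$ in \eqref{eq:term3}. With a single antenna, our bound on the information in $S$ alone would exceed the $\log N$ that we are trying to save.

There is also a parallel with \cite{chern}. There, the relays quantize coarsely so that their total description rate stays bounded. Here, coarse descriptions appear in the converse: whatever the relays do, the $\xi_i$ have total rate at most $L^2$ given the codeword and the floor.

\section{Examples}\label{sec:ex}

In this section we prove Theorem~\ref{thm:ex}. For the network in (i) and (ii) we have $L=O(\log n)$ and $B(1)=n$, and the Cauchy--Schwarz inequality gives $A(1)\le n$. Hence
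\begin{equation}\label{eq:exC}
C^*\le\log(2n+1).
\end{equation}

\subsection{The Gap to the Cutset Bound}

Evaluate the cutset bound with independent $\CN(0,1)$ inputs. A cut with the strong relay on the destination side has value at least $\log(1+n^2)$. Suppose instead that the source side contains the strong relay and $k$ weak relays, and call this set of relays $\Lambda$. By concavity of the logarithm and \eqref{eq:elog}, the value of the cut is
\[
\log(1+n-k)+\EE\log\Big(1+\sum_{i\in\Lambda}|g_i|^2\Big)\ge\log\big((1+n-k)(k+1)n\big)-1.3\ge2\log n-1.3 .
\]
So $\ol C\ge2\log n-1.3$. Together with \eqref{eq:exC} and Theorem~\ref{thm:conv}, this proves (i).

\subsection{Nearly Fixed Gains}

Let $\kappa\ge n^2$. Then $v_i\le1/n$, and the $m_i$ have a common value $m\ge n/2$. We let the weak relays send Gaussian integers, so that their sum lies on a lattice, as in compute-and-forward \cite{nazer}. The strong relay signals within one cell of this lattice.

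The message selects an i.i.d.\ $\CN(0,1)$ codeword $X_s$, and an independent codeword $U$ whose entries are uniform on the unit square $[0,1)^2\subset\mathbb C$. The strong relay decodes the message and sends $U/3$. Weak relay $i$ sends $\lfloor Y_i+\delta_i\rfloor/3$, where the floor acts on real and imaginary parts and the dithers $\delta_i$ are i.i.d.\ uniform on the unit square. This rounding is unbiased and its error has modulus at most $\sqrt2$. The power constraint therefore holds for every value of the dithers, which can be fixed afterwards by averaging. Random coding achieves any rate below $\min\{\log(1+n^2),I(X_s,U;Y_d)\}$, where, for a single symbol,
\[
\frac3{\sqrt m}Y_d=\sum_{i=1}^n\lfloor Y_i+\delta_i\rfloor+U+\hat Z,\qquad\EE|\hat Z|^2\le\frac{54}n .
\]
Here $\hat Z$ collects the destination's noise and all scattered terms.

Dividing this equation by $n$ gives an estimate of $X_s$ with mean square error $O(1/n)$, so $I(X_s;Y_d)\ge\log n-O(1)$. Reducing it modulo the Gaussian integers gives $h(U|Y_d)\le h(\hat Z)\le-\log n+O(1)$. Since $h(U)=0$ and $U$ is independent of $X_s$,
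\[
I(U;Y_d|X_s)\ge I(U;Y_d)\ge\log n-O(1).
\]
Thus $C\ge2\log n-O(1)$, and \eqref{eq:exC} gives (ii).

\subsection{Rayleigh Fading}

In (iii) we have $A(1)=B(1)=0$, so $C^*=0$. Let $\chi(k)=\EE\log(1+\sum_{i\le k}|g_i|^2)$ and $r=\chi(N)/N$. The sequence $\chi$ is concave with $\chi(0)=0$, so $\chi(k)\ge kr$. Moreover, $\chi(N)\ge\max\{\chi(1),\log(N\,\SNR)-1.3\}$, which is at least a constant multiple of $L$.

Noisy network coding \cite[Theorem 1]{nnc} with Gaussian inputs and quantization noise variance $q=2/r$ achieves
\[
\min_{0\le k\le N}\Big\{\log\Big(1+\frac{N-k}{1+q}\Big)+\chi(k)-k\log\Big(1+\frac1q\Big)\Big\}.
\]
The last two terms sum to at least $kr/2$, which is at least $\chi(N)/4$ when $k\ge N/2$. When $k<N/2$, the first term is at least $\log(\min\{N,\chi(N)\}/6)$. In both cases the value is at least $\log\min\{N,L\}-O(1)$. This proves (iii) and completes the proof of Theorem~\ref{thm:ex}.

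\section{Conclusion}

We determined the capacity of the $N$-relay diamond network with a fast Rician second hop to within $O(\log\log(N\,\SNR))+\log(1+\kappa)$, for arbitrary gains. At this precision the cutset bound is no longer the right benchmark, because analog combining and beamforming cannot both be exploited across the same cut. Decoding and beamforming the upper layers of a superposition code, and amplifying the rest, is optimal up to this gap.

Two problems remain open. One is a formula with an $o(\log N)$ gap that is uniform in the SNR; by Theorem~\ref{thm:ex}(iii), it must account for compression at the relays. The other is an $o(\log N)$ approximation for exactly fixed gains; by Theorem~\ref{thm:ex}(ii), it must account for the arithmetic structure of the relay signals.

\appendices
\section{Proofs of the Lemmas}

\subsection{Proof of Lemma~\ref{lem:floor}}

Fix $i$, a codeword $x$ and a profile $\theta$. Let $P_u$ be the law of $\xi_i$ given $X_i=u$ and $\Theta=\theta$. Let $\mu$ be the law of $X_i$ given $X_s=x$, without conditioning on $\Theta$. The mixture $\ol P=\int P_{u'}\,\mu(du')$ depends only on $(x,\theta)$, so
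\[
I(X_i;\xi_i|X_s,\Theta)\le\EE\,D_{\mathrm{KL}}(P_{X_i}\|\ol P).
\]
The map $\psi\mapsto\log\int e^\psi d\mu$ is convex. Applying Jensen's inequality under $P_u$ with $\psi(u')=\log(dP_{u'}/dP_u)$ gives
\[
D_{\mathrm{KL}}(P_u\|\ol P)\le-\log\int e^{-D_{\mathrm{KL}}(P_u\|P_{u'})}\mu(du'),\qquad
D_{\mathrm{KL}}(P_u\|P_{u'})=\sum_tv_i\lambda(\theta_t)|u[t]-u'[t]|^2 .
\]
The $X'_i$ are independent given $X_s$, so these bounds sum over $i$ to $\rho$. Taking expectations proves \eqref{eq:floorA}.

For \eqref{eq:floorB}, condition on $X_s=x$. Write $\mathbf Y=(Y^{(1)},\dots,Y^{(L)})$, and let $\varphi_u$ be its density given $X_\N=u$. Let $\EE'$ denote expectation over $X'_\N$ alone. The posterior of $X_\N$ given $\mathbf Y$ has nonnegative divergence from the prior reweighted by $\sqrt{\varphi_u(\mathbf Y)}$. This fact, followed by Jensen's inequality over $\mathbf Y$, gives
\begin{equation}\label{eq:bhat}
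I(X_\N;\mathbf Y|X_s=x)\ge-\EE\log\EE'\sqrt{\frac{\varphi_{X'_\N}(\mathbf Y)}{\varphi_{X_\N}(\mathbf Y)}}\ge-\EE\log\EE'\int\sqrt{\varphi_{X_\N}\varphi_{X'_\N}} .
\end{equation}

Fix $u$ and $u'$, and put $d_t=\sum_iv_i|u_i[t]-u_i'[t]|^2$. The variable $\Delta_t=\sum_ig_i[t](u_i[t]-u'_i[t])$ is complex Gaussian with variance $d_t$. Each copy and each time $t$ contribute to $\int\sqrt{\varphi_u\varphi_{u'}}$ the factor
\[
\EE\,e^{-|\Delta_t|^2/4}=\frac4{4+d_t}\exp\Big(-\frac{|\EE\Delta_t|^2}{4+d_t}\Big)\le\frac4{4+d_t}.
\]
Let $\theta_t$ be the smallest element of $\mathcal G$ that is at least $d_t$, or $e^{L-1}$ if there is none. In either case $\theta_t\le e(4+d_t)$ and $d_t\lambda(\theta_t)\le1$. Therefore
\[
\Big(\frac4{4+d_t}\Big)^L\le e(4e)^L\,\theta_t^{-L}e^{-d_t\lambda(\theta_t)} .
\]
Multiply over $t$, bound the result by the sum over all profiles in $\mathcal G^T$, and average over $u'$. This gives
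\begin{align*}
\EE'\int\sqrt{\varphi_u\varphi_{X'_\N}}
&\le\big(e(4e)^L\big)^T\sum_{\theta\in\mathcal G^T}e^{-\rho(x,u,\theta)-L\sum_t\log\theta_t}\\
&\le\big(eL(4e)^L\big)^T\max_{\theta\in\mathcal G^T}e^{-\rho(x,u,\theta)-L\sum_t\log\theta_t}.
\end{align*}
For $L\ge10$ we have $eL(4e)^L\le e^{3L}$, and for $u=X_\N$ the maximum is attained at $\Theta$. Substituting in \eqref{eq:bhat} and averaging over $x$ proves \eqref{eq:floorB}.

\subsection{Proof of Lemma~\ref{lem:dual}}

We may assume that $\Omega$ is nonempty. Let $\gamma$ minimize $\sum_{i\in\Omega}a_im_i/(v_i+\gamma_i)$ over probability vectors on $\Omega$, and let $M$ be the minimum. A term with $v_i=\gamma_i=0$ has $m_i>0$ and is infinite, so the minimizer has $v_i+\gamma_i>0$. If $M=0$ we are done.

Otherwise let $q_i=a_im_i/(v_i+\gamma_i)^2$. By first-order optimality, $\gamma$ is supported on the indices that maximize $q_i$. Hence
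\[
M=\sum_{i\in\Omega}q_i(v_i+\gamma_i)=\sum_{i\in\Omega}v_iq_i+\max_{i\in\Omega}q_i .
\]
The vector with $p_i=q_i/M$ on $\Omega$ and $p_i=0$ elsewhere is therefore feasible for $\ol A$. Its objective value is $\big(\sum_{i\in\Omega}\sqrt{a_im_ip_i}\big)^2=M$, so $M\le\ol A$.

\subsection{Proof of Lemma~\ref{lem:rh}}

We use Borell's reverse hypercontractive inequality \cite{borell} in the following form; see also \cite[Lemma 2]{liuozgur}. Let $Z_0$ and $\check Z$ be independent vectors with i.i.d.\ $\CN(0,1)$ entries, let $\psi$ be a positive bounded function, and let $0\le\eta<1$. Then
\begin{equation}\label{eq:borell}
\EE_{Z_0}\log\EE_{\check Z}\,\psi\big(\sqrt\eta\,Z_0+\sqrt{1-\eta}\,\check Z\big)\ge\frac1{1-\eta}\log\EE\big[\psi(\check Z)^{1-\eta}\big].
\end{equation}

For $i\in\Omega$, write $\Xi_i=(\xi_i,\zeta_i)$, and let $\phi_i(\cdot|y,\theta)$ be its Gaussian density given $Y_i=y$ and $\Theta=\theta$. Define the two densities
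\begin{align*}
\bar\phi_i(\cdot|x,\theta)&=\EE_{\check Z}\,\phi_i\big(\cdot\,\big|\sqrt{a_i}\,x+\check Z,\theta\big),\\
\hat\phi_i(\cdot|V,\theta)&=\EE_{\check Z}\,\phi_i\big(\cdot\,\big|\sqrt{\eta_i}\,V+\sqrt{1-\eta_i}\,\check Z,\theta\big).
\end{align*}
Note that $\sqrt{\eta_i}V=\sqrt{a_i}X_s+\sqrt{\eta_i}Z_0$, so the simulated observation in $\hat\phi_i$ has the same law as $Y_i$. All log-densities below are integrable, because $\phi_i$ has one of finitely many nonsingular covariances and its mean is square integrable.

The $Y_i$ are independent given $X_s$. The joint density of $(\Theta,\Xi_\Omega)$ given $X_s=x$ therefore satisfies
\[
\EE\Big[\mathbf 1\{\Theta=\theta\}\prod_{i\in\Omega}\phi_i(\cdot|Y_i,\theta)\,\Big|\,X_s=x\Big]\le\prod_{i\in\Omega}\bar\phi_i(\cdot|x,\theta).
\]
This density does not change if we also condition on $V$. Taking $\mathbf P[\Theta=\theta]\prod_{i\in\Omega}\hat\phi_i(\cdot|V,\theta)$ as the reference law, we get
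\begin{equation}\label{eq:rh1}
I(X_s;\Theta,\Xi_\Omega|V)\le H(\Theta)+\sum_{i\in\Omega}\EE\log\frac{\bar\phi_i(\Xi_i|X_s,\Theta)}{\hat\phi_i(\Xi_i|V,\Theta)} .
\end{equation}

Fix $i$ and condition on $(X_s,\Theta,\Xi_i)$, which is independent of $Z_0$. Let
\[
\psi(z)=\frac{\phi_i(\Xi_i|\sqrt{a_i}X_s+z,\Theta)}{\bar\phi_i(\Xi_i|X_s,\Theta)} .
\]
Let $\nu$ be the conditional law of $Z_i$, and $\nu_0$ its unconditional law. By \eqref{eq:borell} and then the Gibbs variational inequality,
\[
\EE_{Z_0}\log\frac{\bar\phi_i(\Xi_i|X_s,\Theta)}{\hat\phi_i(\Xi_i|V,\Theta)}\le-\frac1{1-\eta_i}\log\int\psi^{1-\eta_i}d\nu_0\le\frac{D_{\mathrm{KL}}(\nu\|\nu_0)}{1-\eta_i}-\int\log\psi\,d\nu .
\]
Put $I_i=I(Y_i;\Xi_i|X_s,\Theta)=I(X_i;\Xi_i|X_s,\Theta)$. The expectation of $D_{\mathrm{KL}}(\nu\|\nu_0)$ equals $I(Y_i;\Theta|X_s)+I_i$. The expectation of $\int\log\psi\,d\nu$ is at least $I_i$, because $\bar\phi_i$ is a probability density that depends only on $(X_s,\Theta)$. Since $\eta_i\le1/2$, the $i$th term of the sum in \eqref{eq:rh1} is at most
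\[
\frac{I(Y_i;\Theta|X_s)+\eta_iI_i}{1-\eta_i}\le2I(Y_i;\Theta|X_s)+2\eta_iI_i .
\]
Finally, conditional independence of the $Y_i$ gives $\sum_{i\in\Omega}I(Y_i;\Theta|X_s)\le I(Y_\Omega;\Theta|X_s)\le H(\Theta)$. Substituting in \eqref{eq:rh1} proves the lemma.

\begin{thebibliography}{99}

\bibitem{adt} A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, pp.~1872--1905, 2011.

\bibitem{nnc} S.~H. Lim, Y.-H. Kim, A.~El~Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, pp.~3132--3152, 2011.

\bibitem{courtade} T.~A. Courtade and A.~\"Ozg\"ur, ``Approximate capacity of Gaussian relay networks: Is a sublinear gap to the cutset bound plausible?'' in \emph{Proc. IEEE ISIT}, 2015.

\bibitem{wuozgur} X.~Wu and A.~\"Ozg\"ur, ``Cut-set bound is loose for Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, pp.~1023--1037, 2018.

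\bibitem{wydaeghe} R.~Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

\bibitem{schein} B.~Schein and R.~G. Gallager, ``The Gaussian parallel relay network,'' in \emph{Proc. IEEE ISIT}, 2000, p.~22.

\bibitem{chern} B.~Chern and A.~\"Ozg\"ur, ``Achieving the capacity of the $N$-relay Gaussian diamond network within $\log N$ bits,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~12, pp.~7708--7718, 2014. arXiv:1207.5660.

\bibitem{likim} J.~Li and Y.-H. Kim, ``Partial decode--forward relaying for the Gaussian two-hop relay network,'' arXiv:1508.00443.

\bibitem{sengupta} A.~Sengupta, I-H. Wang, and C.~Fragouli, ``Optimizing quantize-map-and-forward relaying for Gaussian diamond networks,'' in \emph{Proc. IEEE ITW}, 2012.

\bibitem{niesen} U.~Niesen and S.~N. Diggavi, ``The approximate capacity of the Gaussian $N$-relay diamond network,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~2, 2013. arXiv:1008.3813.

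\bibitem{kolte} R.~Kolte, A.~\"Ozg\"ur, and A.~El~Gamal, ``Capacity approximations for Gaussian relay networks,'' arXiv:1407.3841.

\bibitem{bolcskei} H.~B\"olcskei, R.~U. Nabar, \"O.~Oyman, and A.~J. Paulraj, ``Capacity scaling laws in MIMO relay networks,'' \emph{IEEE Trans. Wireless Commun.}, vol.~5, no.~6, 2006.

\bibitem{wops} X.~Wu, A.~\"Ozg\"ur, M.~Peleg, and S.~Shamai, ``New upper bounds on the capacity of primitive diamond relay channels,'' in \emph{Proc. IEEE ITW}, 2019.

\bibitem{gunduz} D.~G\"und\"uz, Y.~Liu, and Y.~Liu, ``An improved upper bound on the capacity of the primitive diamond relay channel,'' arXiv:2610.12034.

\bibitem{rezaei} S.~S.~C. Rezaei, S.~Oveis~Gharan, and A.~K. Khandani, ``A new achievable rate for the Gaussian parallel relay channel,'' in \emph{Proc. IEEE ISIT}, 2009.

\bibitem{parvaresh} F.~Parvaresh and R.~Etkin, ``Using superposition codebooks and partial decode and forward in low SNR parallel relay networks,'' arXiv:1205.3225.

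\bibitem{liuozgur} J.~Liu and A.~\"Ozg\"ur, ``Capacity upper bounds for the relay channel via reverse hypercontractivity,'' arXiv:1811.11303.

\bibitem{lvv} J.~Liu, R.~van Handel, and S.~Verd\'u, ``Beyond the blowing-up lemma: Sharp converses via reverse hypercontractivity,'' in \emph{Proc. IEEE ISIT}, 2017, pp.~943--947.

\bibitem{haussler} D.~Haussler and M.~Opper, ``Mutual information, metric entropy and cumulative relative entropy risk,'' \emph{Ann. Statist.}, vol.~25, no.~6, pp.~2451--2492, 1997.

\bibitem{kaufman} R.~Kaufman, ``On Hausdorff dimension of projections,'' \emph{Mathematika}, vol.~15, pp.~153--155, 1968.

\bibitem{davoodi} A.~G. Davoodi and S.~A. Jafar, ``Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~10, 2016.

\bibitem{book} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

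\bibitem{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp.~1261--1282, 2005.

\bibitem{nazer} B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, 2011.

\bibitem{borell} C.~Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol.~180, pp.~225--234, 1982.

\end{thebibliography}

\end{document}
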